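# The Choice of Trembles Decides the Complexity of Perfect Equilibrium Computation in a Class of Three-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether prescribing the players' trembles can make an Extensive-Form Perfect Equilibrium (EFPE) harder to compute. For two-player games, Farina and Gatti showed that uniform trembles, vanishing or not, leave the problem in the same complexity class as Nash equilibrium. We show that this can fail with a third player who moves only once. In an *arbitration game*, chance draws a state, informed parties play a perfect-information game, and in each state exactly one history calls an uninformed arbiter. When the numbers of players, states and arbiter's actions are fixed, some EFPE can be found in polynomial time. Yet with three players, nine states and three arbiter's actions, finding an EFPE for uniform trembles is PPAD-complete. So is finding an equilibrium at any fixed rational tremble probability in $(0,1/4]$.

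We also locate the transition in these games. In a tree with $N$ nodes, give tremble $\epsilon^{\lceil N^\gamma\rceil}$ to the moves leading toward the arbiter and $\epsilon$ to all others, for a fixed rational $\gamma\ge0$. Finding a limit equilibrium is PPAD-complete if $\gamma<1$ and is in FP if $\gamma\ge1$. With two players and an information set of bounded size, the gap disappears.

## Introduction

Trembles are the standard way to make an equilibrium behave sensibly after a mistake. In an EFPE, every action has a small minimum probability, and these probabilities are sent to zero (Selten 1975). The definition leaves their relative sizes free, but in applications they are usually prescribed. The common choice is the same $\epsilon$ for every action (Harsanyi and Selten 1988; Kroer, Farina and Sandholm 2017). For a physical agent, the error rates are part of the input.

Farina and Gatti (2017) showed that, with two players, such trembles cost only a polynomial overhead. Both the uniform limit and the game with given error rates are PPAD-complete in general and in FP in the zero-sum case, exactly like Nash equilibrium. Refinement has also turned out to be free in several other settings:

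- quasi-perfect equilibria of two-player games (Miltersen and Sørensen 2010);
- approximation of perfect equilibria with more players (Etessami 2014);
- pure perfect equilibria of potential games (Anagnostides et al. 2025).

The closest known gaps concern other problems, namely verifying perfection (Hansen, Miltersen and Sørensen 2010) and finding proper equilibria of polytope games (Zhang et al. 2026).

In unrestricted trees, however, Nash equilibrium is already hard, and this may hide the cost of trembles. We ask whether the overhead remains polynomial on families of trees where Nash equilibrium is easy. We show that it does not, unless PPAD is contained in FP. Our family, arbitration games, is defined by the form of the tree alone, with no restriction on payoffs. The table gives our results for fixed bounds $k\ge9$ on the number of states and $m\ge3$ on the number of arbiter's actions.

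| Solution concept | 2 players | 3 players |
|---|---|---|
| Nash, subgame perfect, sequential | FP | FP |
| Some EFPE | FP | FP |
| EFPE for uniform trembles | FP | **PPAD-complete** |
| Equilibrium for given rational trembles | FP | **PPAD-complete** |

We know of no earlier family of game trees on which uniform trembles are harder than arbitrary ones. Among the trembles described in the abstract, the transition occurs at a linear exponent: $\epsilon^N$ is easy, while $\epsilon^{\lceil N^\gamma\rceil}$ is hard for every fixed $\gamma<1$. The third player is necessary, and so is her third action.

The lower bound rests on an observation of independent interest. Without trembles, a player who exits a stopping game erases all information about the later payoffs. With trembles, that information is only scaled down, and the two parties' continuation values can serve as the registers of a computer.

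The outer reduction follows the bit-extraction and sampling method of Daskalakis, Goldberg and Papadimitriou (2009) and Chen, Deng and Teng (2009), in the planar form of Mehta (2014). Deligkas, Fearnley and Savani (2020) packed bits into a few registers to prove hardness for tree polymatrix games. Evaluating a circuit by greedy subtraction goes back to Karloff and Ruzzo (1989). What is new is the implementation of these steps by trembling backward induction, together with the matching algorithms. Proofs omitted from the text are in the Appendix.

## Preliminaries

A game $\Gamma$ is an explicit tree with $N$ nodes, perfect recall, rational payoffs and positive rational chance probabilities. Each decision node has at least two actions, and $A(h)$ denotes the actions at information set $h$. Distances are in the $\ell_\infty$ norm.

**Definition 1.** A *perturbation* assigns a number $l(a)>0$ to each action, with $\sum_{a\in A(h)}l(a)<1$ for all $h$. A behavioral profile $\pi\ge l$ is an *equilibrium of $(\Gamma,l)$* if every action with $\pi(a)>l(a)$ is optimal at its information set, given the rest of $\pi$. An *EFPE* is a limit point of such equilibria as $l\to0$.

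**Definition 2.** A *scheme* is a family $l_\epsilon(a)=\epsilon^{K(a)}$, with positive integer exponents given in unary. An *EFPE for the scheme* is a limit point of equilibria of $(\Gamma,l_\epsilon)$ as $\epsilon\to0$. The scheme is *uniform* if all exponents are 1.

Every EFPE is the strategy part of a sequential equilibrium (Kreps and Wilson 1982), and hence is subgame perfect and Nash.

**Definition 3.** In an *arbitration game*, the only chance move is at the root and draws a *state* $j$ with probability $\mu_j$. All information sets are singletons except one, which has exactly one node in each state's subtree. Its owner, the *arbiter*, has no other move, and her actions are called *rulings*. The other players are the *parties*. We write $\mathcal A(n,k,m)$ for the arbitration games with at most $n$ players, $k$ states and $m$ rulings.

The *spine* of a state is the path from the root of its subtree to the arbiter. At a spine node, one action *continues* along the spine and the others are *exits*. The *$K$-scheme* gives exponent $K$ to the continuing actions and exponent 1 to all other actions. Thus the 1-scheme is uniform.

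We say that a search problem is in PPAD if it reduces in polynomial time to a PPAD problem. We use two known facts.

**Fact 1** (Chen and Deng 2009). The following problem, 2D-BROUWER, is PPAD-complete. A Boolean circuit colors $\{0,\dots,M\}^2$ with colors $0,1,2$, where $M\ge1$ is given in binary. The left side has color 1, the rest of the bottom side has color 2, and the rest of the boundary has color 0. Find a unit square whose corners carry all three colors.

**Fact 2** (Papadimitriou 1994; Etessami and Yannakakis 2010). Consider a family of self-maps $F$ of simplices that can be evaluated in polynomial time and have Lipschitz constants at most $2^{\mathrm{poly}}$. Given $\delta>0$ in binary, finding $y$ with $\|F(y)-y\|\le\delta$ is in PPAD.

## Arbitration Games and Linear Systems

We first reduce equilibrium computation in an arbitration game to a discrete search. The subtrees that follow exits and rulings have perfect information. We solve them by backward induction in the perturbed game and replace them by their values. For a scheme, these values are polynomials in $\epsilon$, which we compare for small $\epsilon$.

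Let $Y$ be the simplex of mixed rulings $y$ with $y_c\ge l(c)$ for all $c$. Fix a spine and number its nodes $1,\dots,T$ **from the arbiter upward**. At node $t$, choose an exit that is best for the mover, let $e_t$ be its value vector, and keep the other exits at their lower bounds. The probability $p_t$ of continuing ranges over an interval $[\underline p_t,\bar p_t]$. The value vector at node $t$ is

$$V^t=o_t+p_t\,(V^{t-1}-e_t),\qquad o_t=e_t+\sum_{\text{exits }a}l(a)\big(\mathrm{value}(a)-e_t\big),\tag{1}$$

where $V^0$ is linear in $y$. The *gain* at $t$ is the mover's coordinate of $V^{t-1}-e_t$.

The vector $p$ is *stable at $y$* if $p_t=\bar p_t$ wherever the gain is positive and $p_t=\underline p_t$ wherever it is negative. Its *reach* is $\rho(p)=p_1\cdots p_T$. A *pattern* is a vector in which every $p_t$ is an endpoint of its interval. Backward induction finds a stable pattern at every $y$. For a fixed pattern, stability is a system of weak linear inequalities in $y$.

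Let $u_{jc}$ be the arbiter's value after ruling $c$ in state $j$. If the spines have reaches $\rho=(\rho_j)_j$, she ranks the rulings by the *scores*

$$U_c(\rho)=\sum_j\mu_j\rho_ju_{jc}.$$

We therefore have an equilibrium whenever all spines are stable at $y$ and every ruling with $y_c>l(c)$ has maximal score.

The first lemma is the negligible-perturbation principle of Jeroslow (1973) and Farina and Gatti (2017), in the form that we need.

**Lemma 1.** *For every $s$ there is an $\epsilon^*=2^{-\mathrm{poly}(s)}$ with the following property. Take a system of weak linear inequalities over $\mathbb Q[\epsilon]$ that has at most $s$ bits when all coefficients are listed. If it is feasible for one $\epsilon\in(0,\epsilon^*]$, then it has a solution in rational functions that is valid on the whole interval. Such a solution can be found in time $\mathrm{poly}(s)$.*

A convex combination of stable vectors need not be stable. Nevertheless, all intermediate reaches can be attained.

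**Lemma 2.** *Let $\sigma,\sigma'$ be patterns stable at $y$, and let $\rho(\sigma)\le\rho\le\rho(\sigma')$. A vector that is stable at $y$ and has reach exactly $\rho$ can be computed in polynomial time. This holds for rational data, and also for rational functions of $\epsilon$ when all conditions are read for small $\epsilon$.*

**Definition 4.** A *candidate* consists of a nonempty set $B$ of rulings and two patterns $\sigma_j,\sigma'_j$ for each state $j$. It is a *certificate* if the following linear system in $(y,\rho)$ is feasible:

1. $y\in Y$, and $y_c=l(c)$ for $c\notin B$;
2. for every $j$, both $\sigma_j$ and $\sigma'_j$ are stable at $y$, and $\rho(\sigma_j)\le\rho_j\le\rho(\sigma'_j)$;
3. $U_c(\rho)\ge U_{c'}(\rho)$ for all $c\in B$ and all $c'$.

**Lemma 3.** *For a rational perturbation, a certificate yields an equilibrium in polynomial time. For a scheme, one can compute an $\epsilon^*$ with polynomially many bits such that any certificate at some $\epsilon\in(0,\epsilon^*]$ is also a certificate at $\epsilon^*$ and yields an EFPE for the scheme in polynomial time.*

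*Proof.* Solve the system and apply Lemma 2 to each spine. For a scheme, the systems of all candidates obey one polynomial size bound, so Lemma 1 gives a common $\epsilon^*$. Lemmas 1 and 2 then give a profile of rational functions that is an equilibrium for all small $\epsilon$. Its entries are bounded, so their limits exist and can be read from the lowest-order terms. ∎

**Lemma 4.** *Suppose that each state $j$ has a list $\mathcal L_j$ of patterns containing, for every $y\in Y$, a pattern stable at $y$. Then some certificate uses only listed patterns.*

*Proof.* Let $\mathcal R_j(y)$ be the convex hull of the reaches of the listed patterns that are stable at $y$. It is nonempty. It has a closed graph, because each of the finitely many patterns is stable on a closed set. By Kakutani's theorem, there is a pair $(y,\rho)$ such that $\rho_j\in\mathcal R_j(y)$ for all $j$ and $y$ maximizes $\sum_cy_cU_c(\rho)$ over $Y$. Take the patterns giving the endpoints of each $\mathcal R_j(y)$, and let $B$ be the set of rulings with maximal score. ∎

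## Perturbed Stopping Games

We now show what a single spine can compute under the $K$-scheme. Throughout this section $K\ge1$, $0<\epsilon\le1/4$, and

$$\alpha=1-\epsilon,\qquad\beta=\epsilon^K,\qquad\Delta=\alpha-\beta.$$

Note that $\alpha\ge3\beta$ and $1\le\alpha/\Delta\le3/2$.

A *stopping game* is a spine of binary nodes that belong to two parties. Its value $V^0$ is an affine function of an input $x\in\mathbb R^2$, and each $p_t$ lies in $[\beta,\alpha]$. The parties' values at the top node are their *registers*. For now, payoffs may be rational functions of $\epsilon$. Applying an increasing affine map to all payoffs of one party preserves stability and applies the same map to her register.

The basic *instruction* consists of two nodes at which the parties make opposite choices. Their product of probabilities is then the same in both cases, while the registers record which case occurred.

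**Lemma 5.** *Let $R\ge1$, $L\ge6R$ and $|\theta|,|\eta|\le R$ be integers. Call one party the reader. Let $u$ be her register and $v$ the other party's. One can add two nodes on top of the game and apply increasing affine maps to the payoffs so that the following holds. Suppose that $|u|,|v|\le R$ and that the new nodes are stable, with continuation probabilities $p,q$. Then the new registers $(u',v')$ satisfy:*

*(a) if $u>\theta$, then $(u',v')=(u-\eta,\,v)$ and $(p,q)=(\alpha,\beta)$;*

*(b) if $u<\theta$, then $(u',v')=(u,\,v+L)$ and $(p,q)=(\beta,\alpha)$;*

*(c) in all cases, $pq\le\alpha\beta/(1-3R/L)$ and $|u'|,|v'|\le3L$.*

*Proof.* We list the reader's payoff first. Put $X=\alpha L/\Delta\in[L,3L/2]$ and $C=X-2R$. The lower new node belongs to the reader, and its exit pays $(\theta,C)$. The upper node belongs to the other party, and its exit pays

$$\big(\theta-\alpha\beta\eta/\Delta,\;\;C-\beta X\big).$$

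**Choices.** The reader's gain is $u-\theta$. The gain at the upper node is $G=\beta X-p(C-v)$, where $X-3R\le C-v\le X-R$. If $p=\beta$, then $G>0$, so $q=\alpha$. If $q>\beta$, then $G\ge0$, so

$$p\le\frac{\beta X}{X-3R}\le\frac{\beta}{1-3R/L}\le2\beta<\alpha.$$

In particular, $p=\alpha$ forces $q=\beta$. This proves all the claims about $p$ and $q$.

**Registers.** The value at the upper node is its exit payoff plus

$$\big(q\alpha\beta\eta/\Delta+pq(u-\theta),\;\;q\alpha\beta L/\Delta+pq(v-C)\big).$$

Transform all payoffs by subtracting that exit payoff, dividing by $\alpha\beta$, and adding $(\theta-\alpha\eta/\Delta,\;C-\beta L/\Delta)$. With $\kappa=pq/(\alpha\beta)\in(0,2]$ and $\lambda=(q-\beta)/\Delta\in[0,1]$, we obtain

$$u'=\theta+\kappa(u-\theta)-(1-\lambda)\eta,\qquad v'=C+\kappa(v-C)+\lambda L.$$

Cases (a) and (b) are $(\kappa,\lambda)=(1,0)$ and $(1,1)$. Since $|1-\kappa|\le1$, we always have $|u'|\le4R$ and $|v'|\le C+2R+L\le5L/2$. ∎

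**Example 1.** Let $\epsilon=1/4$, $K=1$, $R=2$, $L=12$ and $\theta=\eta=1$. The two exits pay $(1,14)$ and $(5/8,19/2)$. Registers $(3/2,0)$ become $(1/2,0)$, and registers $(1/2,0)$ become $(1/2,12)$. One bit has left the first register and has been recorded in the second. In both cases $pq=3/16$.

We say that the instruction's test *succeeds* in case (a) and *fails* in case (b). An input $x$ is *regular* if neither coordinate is an integer.

**Lemma 6.** *Let $\Phi$ be a Boolean circuit whose input is a pair of $\nu$-bit integers. In time polynomial in $K$ and the size of $\Phi$, one can build a stopping game with $2I+2$ nodes, where $I$ does not depend on $K$, as follows. For every $x\in(0,2^\nu)^2$ and every stable $p$, the normalized reach $\hat\rho=\rho(p)/((\alpha\beta)^I\alpha^2)$ satisfies:*

*(a) $\hat\rho\le10/9$;*

*(b) if $x$ is regular, then $\hat\rho=1$ when $\Phi(\lfloor x\rfloor)=1$, and $\hat\rho\le1/9$ otherwise;*

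*(c) if $x$ is regular, then each bit of $\lfloor x\rfloor$ is revealed by whether a designated node continues with probability $\alpha$ or $\beta$.*

*After multiplication by $(\alpha\beta)^I\Delta$, all payoffs are polynomials in $\epsilon$ of degree at most $(I+1)(K+1)$. The number $I$ can be increased by any even amount.*

*Proof.* Write $\neg\Phi$ with $S$ binary NAND gates, in topological order and with the output last. Its variables are the input bits, with the fixed order and negations that arise in Phase 2 below. Unused gates may be added at the start. Put

$$I=5\nu+2S-2,\qquad W_g=3^{S-g},\qquad Z=2\sum_{g=1}^SW_g=3^S-1.$$

Start from $V^0=(Z+x_1,\,x_2)$ and apply Lemma 5 $I$ times. Instruction $t$ uses the bound $R_{t-1}$ and the increment $L_t$, where

$$R_0=2^\nu+3^S,\qquad L_t=30IR_{t-1},\qquad R_t=3L_t.$$

These numbers have polynomially many bits, and $L_t>R_0+\sum_{s<t}L_s$. All values of $\theta$ and $\eta$ used in instruction $t$ will be at most $R_{t-1}$. By Lemma 5(c), the bounds on the registers then hold by induction for every input, regular or not.

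We describe the instructions together with their effect on a regular input. In that case the reader's register is never an integer, so no test is tied. Let $z_t=1$ if test $t$ fails and $z_t=0$ otherwise. Let $\phi\in(0,1)$ be the fractional part of $x_1$.

**Phase 1: reading $x_1$.** For $t=1,\dots,\nu$, party 1 reads with $\theta=Z+2^{\nu-t}$ and $\eta=2^{\nu-t}$. These tests extract the bits of $\lfloor x_1\rfloor$. The registers become $Z+\phi$ and $x_2+\sum_{t\le\nu}z_tL_t$.

**Phase 2: collecting all bits.** Party 2 reads with $\theta=\eta$ equal, in turn, to $L_\nu,\dots,L_1,2^{\nu-1},\dots,1$. Each of these numbers exceeds everything stored below it. The tests therefore recover $z_\nu,\dots,z_1$ and then the bits of $\lfloor x_2\rfloor$. Party 1 now holds

$$Z+\phi+\sum_{t=\nu+1}^{3\nu}z_tL_t.$$

The $2\nu$ values $1-z_t$ in this range are the input bits, up to a fixed order and fixed negations. They are the variables of the NAND circuit.

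**Phase 3: loading the variables.** View $Z$ as $\sum_gd_gW_g$ with all digits $d_g=2$. We maintain the invariant that, until gate $g$ is processed, $d_g$ is 2 minus the number of its input wires already found to be false. For a variable or gate $\omega$, let $F(\omega)$ be the sum of $W_g$ over the wires from $\omega$ to gates $g$, counted with multiplicity.

For $t=3\nu,\dots,\nu+1$, party 1 reads with $\theta=L_t$ and $\eta=L_t+F(\omega_t)$, where $\omega_t$ is the variable $1-z_t$. The test succeeds exactly when this variable is false. In that case it removes $L_t$ and updates the digits as required.

**Phase 4: evaluating the gates.** Process $g=1,\dots,S-1$ in order. When $g$ comes up, party 1 holds $\phi+\sum_{g'\ge g}d_{g'}W_{g'}$, and $d_g$ is the number of true inputs of $g$. The terms below $W_g$ sum to a number in $(0,W_g)$.

She first reads with $\theta=2W_g$ and $\eta=2W_g+F(g)$. This succeeds exactly when $d_g=2$, that is, when $g$ is false. She then reads with $\theta=\eta=W_g$, which clears the digit if it is 1.

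**Output.** Party 1 now holds $u=\phi+d_S$, which exceeds 2 exactly when $\Phi=1$. Add two more nodes of party 1, each with exit payoff $(2,0)$. Each of them multiplies $u-2$ by a positive number. Hence both continue with probability $\alpha$ if $\Phi=1$, and both with probability $\beta$ otherwise. Every instruction contributes $\alpha\beta$ to the reach and $(\beta/\alpha)^2\le1/9$, so (b) follows. Phases 1 and 2 give (c). For an arbitrary input, Lemma 5(c) gives

$$\hat\rho\le\Big(1-\frac1{10I}\Big)^{-I}\le\frac{10}9.$$

Finally, every payoff is a sum of terms $P/(\Delta(\alpha\beta)^i)$ with $0\le i\le I$ and $\deg P\le K+1$. Their coefficients have polynomially many bits. This gives the degree bound and the running time. ∎

It remains to remove the dependence of the payoffs on $\epsilon$. The trembles themselves can evaluate polynomials.

**Lemma 7.** *Let a finite family of pairs $P\in\mathbb Q[\epsilon]^2$ of degree at most $d$ be given. Each pair can be replaced by a chain of $d$ binary nodes of party 1, with rational payoffs. Under trembles $\epsilon\le1/4$, the chain has a unique equilibrium, and its value is*

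$$P(\epsilon)-\Big(H\sum_{t=1}^d\epsilon^t,\;0\Big),$$

*where $H$ is common to the family. The construction takes polynomial time.*

*Proof.* At node $i=0,\dots,d-1$, party 1 either ends at leaf $i$ or passes. Passing at the last node leads to leaf $d$. Let $Q_i$ be the sum of the coefficient vectors of $P$ up to degree $i$, and let leaf $i$ pay $Q_i-(iH,0)$. Choose $H$ larger than $2\|Q_i\|$ for all $i$ and all $P$. Party 1 then strictly prefers each leaf to all later ones, so she passes with probability $\epsilon$ at every node. The final leaf has index at least $t$ with probability $\epsilon^t$, which gives the stated value. ∎

## Computation of Perfect Equilibria under Prescribed Trembles

We now combine the two preceding sections. We start with the trembles that make the problem easy.

**Theorem 1.** *Fix $n,k,m$. Given a game in $\mathcal A(n,k,m)$ and $K\ge N$, an EFPE for the $K$-scheme can be computed in time polynomial in $K$ and the input size. In particular, finding some EFPE in this class is in FP, and so is finding a sequential, subgame perfect or Nash equilibrium.*

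*Proof.* We build a short list of patterns for each spine. Consider the stable pattern at $y$ that breaks ties in favor of continuing. Call node $s$ a *stop* if $p_s=\epsilon^K$. Let $D_t$ be the parties' coordinates of $V^{t-1}-e_t$.

Suppose that $s<t$ is a stop and that no stop lies strictly between $s$ and $t$. By (1),

$$D_t=P_{s,t}(\epsilon)+\epsilon^K\Big(\prod_{s<i<t}\bar p_i\Big)D_s.$$

Here $P_{s,t}$ is the vector that would result from setting $p_s=0$. It depends neither on $y$ nor on the spine nodes below $s$. It is a difference of expected payoffs in which every action probability is affine in $\epsilon$, so its degree is less than $N\le K$. Moreover, $\|D_s\|$ is at most twice the largest absolute payoff.

Consequently, for all small $\epsilon$ and uniformly in $y$, the sign of each coordinate of $D_t$ is determined as follows. If the corresponding polynomial in $P_{s,t}$ is nonzero, it is the sign of that polynomial's lowest-order term. Otherwise it is the sign of the same coordinate of $D_s$.

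By induction, the whole pattern is determined by its lowest stop $s$ and the sign vector of $D_s$. Enumerate these data and add the pattern with no stop. This gives a list of at most $3^{n-1}T+1$ patterns that satisfies the hypothesis of Lemma 4 for all small $\epsilon$.

Since $k$ and $m$ are fixed, the lists give polynomially many candidates. By Lemmas 3 and 4, one of them is a certificate at $\epsilon^*$ and yields the EFPE. ∎

> **Algorithm 1** (for $K\ge N$)
> 1. Solve the subtrees off the spines with symbolic $\epsilon$.
> 2. Build the list of patterns for each spine.
> 3. Test the listed candidates at $\epsilon^*$ by linear programming until a certificate is found.
> 4. Solve its system symbolically and apply Lemma 2 to each spine.
> 5. Return the limit as $\epsilon\to0$.

Our main result shows that the exponent in Theorem 1 cannot be lowered by any fixed power of $N$.

**Theorem 2.** *The following problems are PPAD-hard in $\mathcal A(3,9,3)$.*

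*(a) For any fixed rational $\epsilon\in(0,1/4]$, find an equilibrium of $(\Gamma,l)$ with $l(a)=\epsilon$ for all $a$.*

*(b) For any fixed rational $0\le\gamma<1$, find an EFPE for the $\lceil N^\gamma\rceil$-scheme. The case $\gamma=0$ is the uniform scheme.*

*Both problems remain hard if it suffices to output a behavioral profile at distance less than $1/4$ from a solution.*

*Proof.* We reduce from 2D-BROUWER. Given $K$, we build one game that works under the $K$-scheme for every $\epsilon\in(0,1/4]$.

**Geometry.** Extend the coloring to $\mathbb Z^2$ by clamping each coordinate to $[0,M]$. A trichromatic unit square of the extension clamps into a trichromatic square of the original grid.

The rulings are $0,1,2$. To a mixed ruling $y$ associate the point

$$\xi=M\,(8y_1-2,\;8y_2-2).$$

Call a color *near* if some lattice point of that color is within distance $7/8$ of $\xi$. All lattice points within that distance lie in one unit square. Our goal is to show that all three colors are near in every equilibrium.

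**The game.** Choose $\nu$ with $2^\nu\ge128M$ and $\nu=O(\log M+1)$. Chance draws $j\in\{1,\dots,9\}$ uniformly, and state $j$ has color $j\bmod3$. The arbiter receives 1 if she is called and her ruling is the color of the state. She receives 0 otherwise.

The spine of state $j$ is a stopping game from Lemma 6, with input

$$x^j=2^{\nu-1}(y_1,y_2)+(j/9,\,j/9)\in(0,2^\nu)^2.$$

This input is affine in $y$, so it is implemented by the parties' payoffs after the three rulings. The circuit $\Phi_j$ computes

$$\hat\xi^j=M\big(8\cdot2^{1-\nu}\lfloor x^j\rfloor-(2,2)\big).$$

It outputs 1 exactly when a lattice point of color $j\bmod 3$ is within distance $3/4$ of $\hat\xi^j$. Note that $\|\hat\xi^j-\xi\|\le16M/2^\nu\le1/8$.

Pad the circuits so that all nine stopping games have the same $I$. Multiply the parties' payoffs by $(\alpha\beta)^I\Delta$, and replace the outcome of every exit and ruling by a chain from Lemma 7. These changes are increasing affine maps, so they preserve stability. We obtain a game in $\mathcal A(3,9,3)$ with $O(I^2K)$ nodes and rational payoffs that do not depend on $\epsilon$.

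**Only near colors are played deliberately.** Fix an equilibrium. For each coordinate $i$, the nine numbers $x_i^j$ have distinct fractional parts. Hence at most two states have irregular inputs. Up to a common positive factor, the score of a ruling is the sum of the normalized reaches of the three states of its color.

Let $c^*$ be the color of a lattice point closest to $\xi$, and let $c$ be a color that is not near. The circuits of color $c^*$ output 1, and those of color $c$ output 0. Suppose that these two colors have $i^*$ and $i$ irregular states respectively, so that $i^*+i\le2$. By Lemma 6, the score of $c^*$ is at least $3-i^*$, while the score of $c$ is at most

$$\frac{10}9\,i+\frac19\,(3-i)=i+\frac13<3-i^*.$$

Thus every color $c$ that is not near has $y_c=\epsilon$.

**All colors are near.** It suffices to show that all three $y_c$ exceed $\epsilon$.

- If $y_1\ge3/8$, then $\xi_1\ge M$ and color 1 is not near, a contradiction. So $y_1<3/8$, and in the same way $y_2<3/8$. Hence $y_0>1/4\ge\epsilon$, and color 0 is near.
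- If $y_1=\epsilon$, then $\xi_1\le0$ and only color 1 is near, a contradiction.
- If $y_2=\epsilon$, then $\xi_2\le0$ and only colors 1 and 2 can be near, again a contradiction.

**Decoding.** Some state $j$ has a regular input. By Lemma 6(c), its designated nodes continue with probability at least $3/4$ or at most $1/4$. Rounding a profile at distance less than $1/4$ therefore recovers $\lfloor x^j\rfloor$, and hence $\hat\xi^j$. A trichromatic square has a corner within distance 1 of this point. Trying all nine states and the nearby squares solves the instance. Taking $K=1$ proves (a).

For an EFPE, take a sequence of equilibria converging to it. Pass to a subsequence on which one state $j$ is always regular and $\lfloor x^j\rfloor$ is constant. The same decoding then applies to the limit.

**The exponent.** The constructed tree has an odd number of nodes, at most $c_0I^2K$ for an absolute constant $c_0$. Since $\gamma<1$ is fixed, we can choose an odd $N$, polynomial in $I$, with $N\ge c_0I^2\lceil N^\gamma\rceil$. Build the game with $K=\lceil N^\gamma\rceil$. Then repeatedly replace a leaf by a party's binary node leading to two copies of that leaf, until the tree has exactly $N$ nodes. This changes no values and proves (b). ∎

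The lower bound is exact, although the sequence-form complementarity problem of the two-player case is no longer available.

**Theorem 3.** *Fix $m$. In arbitration games with at most $m$ rulings, finding an equilibrium for a given rational perturbation is in PPAD, and so is finding an EFPE for a given scheme. If $m=2$, both problems are in FP. In particular, the problems of Theorem 2 are PPAD-complete.*

*Proof.* By Lemma 3, it suffices to find a certificate for a rational perturbation.

Take a regular triangulation of $Y$ with cells of diameter at most $\delta$. At each vertex, backward induction gives a stable pattern for each spine. Interpolate their reaches linearly to obtain a map $\tilde\rho$ on $Y$. Let $F(y)$ be the Euclidean projection of $y+U(\tilde\rho(y))$ onto $Y$. For $\delta=2^{-\mathrm{poly}}$, Fact 2 applies and provides $y$ with $\|F(y)-y\|\le\delta$. If $m=2$, then $Y$ is a segment and bisection finds such a point in polynomial time.

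The projection has the form $F(y)_c=\max\{l(c),\,y_c+U_c-\lambda\}$ for a scalar $\lambda$. Put $B=\{c:F(y)_c>l(c)\}$, which is nonempty. Then:

- $U_c\le\lambda+\delta$ for all $c$;
- $U_c\ge\lambda-\delta$ for $c\in B$;
- $y_c\le l(c)+\delta$ for $c\notin B$.

Among the vertices of a cell containing $y$, let $\sigma_j$ and $\sigma'_j$ be the patterns of least and greatest reach for state $j$. The point $(y,\tilde\rho(y))$ violates each constraint of this candidate by at most $2^s\delta$, where $s$ is polynomial in the input size and independent of $\delta$.

For an infeasible system, the least possible maximum violation is the positive value of a linear program. It is therefore at least $2^{-s'}$, for a polynomial $s'$ common to all candidates. With $\delta<2^{-s-s'}$, our candidate is a certificate. ∎

Finally, the third player cannot be dispensed with, even on more general trees. Call a node *hidden* if its information set is not a singleton.

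**Theorem 4.** *Fix $k,m$. Consider two-player games with at most $k$ hidden nodes, each having at most $m$ actions, and with arbitrary chance moves. Finding an equilibrium for a given rational perturbation is in FP, and so is finding an EFPE for a given scheme. This class contains $\mathcal A(2,k,m)$.*

The reason is perfect recall. It prevents a player from making informed moves on a path that she later cannot tell apart from another one. With two players, only one party is left to act on such a path, while Lemma 5 needs two.

## Conclusion and Future Work

We have shown that the polynomial overhead of prescribed trembles, established by Farina and Gatti for two players, does not extend to three-player arbitration games unless PPAD is contained in FP. With nine states and three rulings, some EFPE can be found in polynomial time, while an EFPE for uniform trembles is PPAD-complete to find. Among the $\lceil N^\gamma\rceil$-schemes, the change occurs exactly at $\gamma=1$.

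Three players and three rulings are the smallest numbers for which this happens in our class. We do not know the smallest number of states. Our reduction also uses payoffs with polynomially many bits, and it remains open whether a fixed finite set of payoffs suffices.

## Appendix: Omitted Proofs

**Proof of Lemma 1.** Clear denominators, split the free variables and add slacks. This gives a system $Ax=b$, $x\ge0$, of full row rank. Every minor of $[A\,|\,b]$ is an integer polynomial of degree $\mathrm{poly}(s)$, with coefficients bounded by some $H=2^{\mathrm{poly}(s)}$.

On $(0,1/(2H)]$, a nonzero polynomial of this kind has the sign of its lowest-order term. By Cramer's rule, the set of feasible bases is therefore constant on this interval. Find a feasible basis at $\epsilon^*=1/(2H)$ by linear programming, and compute its basic solution symbolically. ∎

**Proof of Lemma 2.** We first treat rational data, and we fix $p_1,p_2,\dots$ in order. The invariant at stage $t$ is that $p_1,\dots,p_{t-1}$ have two stable completions by patterns, one with reach at most $\rho$ and one with reach at least $\rho$. It holds initially, and after stage $T$ it gives the result.

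**One stage.** If the two completions agree at node $t$, copy their value. Otherwise the gain at $t$ is zero, so node $t$ is stable for every $p_t\in[\underline p_t,\bar p_t]$.

For a pattern $\tau$ on the nodes above $t$, let $J_\tau^-$ be the set of $p_t$ for which $(p_1,\dots,p_t,\tau)$ is stable and has reach at most $\rho$. Define $J_\tau^+$ in the same way, with reach at least $\rho$. These sets are closed intervals, cut out by inequalities affine in $p_t$. Their endpoints have denominators at most $2^b$, where $b$ is polynomial in the size of the data and of $p_1,\dots,p_{t-1}$.

For any $p_t$, backward induction finds one of these intervals containing it. The invariant supplies a point in a minus interval and a point in a plus interval. Bisect, keeping one point of each kind, until the two are less than $2^{-2b}$ apart. Their intervals must then intersect. Take $p_t$ to be an endpoint of the intersection. This restores the invariant.

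**Size of the numbers.** Put $w_0=1$ and $w_t=1/(p_1\cdots p_t)$. Equation (1) gives

$$w_tV^t=V^0+\sum_{s\le t}(w_so_s-w_{s-1}e_s).\tag{2}$$

Each chosen $p_t$ is the root of a nonconstant affine function of $p_t$. That function expresses a bound on $p_t$, the reach condition, or the gain at a higher node under some pattern.

Multiply it by $w_t$ and use (2). The result is a linear equation in $w_1,\dots,w_t$ whose coefficients depend only on the data and the pattern, and so have polynomial size. The coefficient of $w_t$ is the value of the function at $p_t=0$, which is nonzero because the root is positive. Thus $w_1,\dots,w_t$ solve a nonsingular triangular system of polynomial size. By Cramer's rule, their size is polynomially bounded at every stage.

**Symbolic data.** Label each node in one of three ways:

- *low*, meaning $p_t=\underline p_t$ with gain at most zero;
- *high*, meaning $p_t=\bar p_t$ with gain at least zero;
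- *tied*, meaning zero gain.

For a fixed labeling, (2) turns these conditions into a linear system in $w$. We add the bounds $\underline p_tw_t\le w_{t-1}\le\bar p_tw_t$ and the equation $\rho w_T=1$. After clearing denominators, all these systems obey one polynomial size bound.

Choose $\epsilon^*$ from Lemma 1, small enough that the denominators keep their signs and the hypotheses hold on $(0,\epsilon^*]$. Run the rational procedure at $\epsilon^*$, read off a labeling, and solve its system by Lemma 1. ∎

**Proof of Theorem 4.** We repeatedly solve a minimal nonterminal subgame of the perturbed game and replace it by its value. The resulting strategies combine into an equilibrium. A minimal subgame without hidden nodes is a single move, which is solved directly. There are at most $k$ other steps, and we now describe one of them.

**Shape of a minimal subgame.** Every nonterminal node has a hidden node at or below it, since otherwise it would root a smaller subgame. Hence fewer than $k$ nodes have two or more nonterminal children. Call these nodes, the hidden nodes and the root *special*. The remaining nonterminal nodes form at most $2k$ paths, on which each node has exactly one nonterminal child.

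The top node $v$ of such a path does not root a subgame. So some information set $h$ has one node below the path and another outside the subtree of $v$. The owner of $h$ cannot move on the path. If she did, that move would be at a singleton information set, and perfect recall would place all of $h$ below it. Thus only one player and chance move on each path.

**Few sets of optimal actions.** Along such a path, this player's equilibrium value at each node is a continuous, strictly increasing, piecewise linear function of her value at the next node down. Invert these functions. The sign of her gain at each node is then decided by comparing her value at the foot of the path with a computable threshold. This leaves at most $2N+1$ possibilities for the optimal actions along the path.

A non-singleton information set has at most $2^m$ possibilities. Any other special decision node has at most $2^{k+1}$, because it has at most $k$ nonterminal children and its best terminal children can be treated as one block. We thus obtain polynomially many possibilities for the set $B$ of all optimal actions, each meeting every information set.

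**Testing a possibility.** We use the sequence form, as in Farina and Gatti (2017). Let $r_i$ be the realization plans and $M_i$ the payoff matrices, with rows indexed by player $i$'s sequences. Require $r_i(qa)\ge l(a)r_i(q)$, with equality for $a\notin B$. Introduce variables $\upsilon$ with

$$\upsilon(q)=(M_ir_{-i})(q)+\sum_{h\text{ directly after }q}\Big(\upsilon(h)+\sum_{a\in A(h)}l(a)\big(\upsilon(qa)-\upsilon(h)\big)\Big).$$

Require also $\upsilon(qa)\le\upsilon(h)$ for $a\in A(h)$, with equality for $a\in B$.

This system is linear. In any solution, induction from the leaves shows that $\upsilon(qa)$ is the value of action $a$, up to a positive factor common to its information set. So every solution is an equilibrium. Conversely, every equilibrium solves the system for its own set $B$. Since an equilibrium exists, one of the polynomially many systems is feasible.

**Running time.** Each of the at most $k$ nontrivial steps increases the size of the numbers polynomially. The other steps only form weighted averages, with weights taken from the input. The total time is therefore polynomial.

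For a scheme, make all comparisons for small $\epsilon$, solve the systems by Lemma 1, and take the limit of the resulting behavioral profile. ∎
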